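# The Cost of Dropping the Lower-$C^2$ Assumption in Piecewise Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

We study continuous selections of $k$ functions of class $C^2$ on $R^n$, with bounded gradients and Hessians, that need not be lower-$C^2$. An oracle returns the value and one Clarke subgradient. The task is to come within distance $\delta$ of a point having a subgradient of norm at most $\varepsilon$. Fix $k\ge4$, the initial optimality gap, and a sufficiently small $\varepsilon$, and let $\delta\le 1/80$. We prove that the optimal number of oracle calls is $\Theta(\log\log(n/\delta))$ for randomized algorithms and $\Theta(n+\log\log(1/\delta))$ for deterministic ones. The dependence on $n$ is forced by an example with four pieces, and for $k\le3$ it disappears. The constants in the upper bounds grow at least exponentially with $k$, and they cannot be made polynomial in $k$ and $1/\varepsilon$.

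## 1. Introduction

Our starting point is the program

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,\tag{1}$$

with finitely many $C^2$ constraints and a piecewise $C^2$ objective. That is, $f$ is continuous and agrees at each point with one of finitely many $C^2$ structure functions.

Lu, Wang, Pang, and Li [1] pass to the exact penalty function $f+\rho\max\{0,\max_j g_j\}$, which is again piecewise $C^2$, and minimize it by a $\mathcal{VU}$-algorithm. Their decomposition results are stated for general piecewise $C^2$ objectives. Their implementable algorithm also needs $f$ to be lower-$C^2$ [1, Assumption 2], because its redistributed bundle subroutine [2] approximates proximal points after adding a convexifying quadratic. This assumption excludes even the minimum of two crossing affine functions.

If $p$ is a proximal point of $x$ with parameter $\lambda$, then $\lambda(x-p)$ is a subgradient at $p$. A short proximal step therefore certifies that $x$ is *near stationary*: it is close to a point with a small subgradient. For Lipschitz functions with a bounded convexification parameter, such points can be found with a number of oracle calls independent of $n$ [3]. Zhang and Sra [4] improve the dependence on the accuracy when the function is also piecewise smooth. For general Lipschitz functions, Kornowski and Shamir [5] showed that the number of calls is exponential in $n$.

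The weaker stationarity notion of Goldstein [6] admits dimension-free randomized algorithms [7] (see [8] for recent lower bounds), but no dimension-free deterministic ones [9, 10]. It implies near stationarity under an additional continuity condition [11]. None of the lower bounds in [5, 9, 10] keeps both the number of pieces and their curvature bounded. Manifold sampling [12] does treat general selections, but it uses knowledge of the selection structure.

In this paper we determine what it costs, in terms of $n$ and $\delta$, to remove the lower-$C^2$ assumption while keeping the oracle of [1]. Let $N_{\rm ran}$ and $N_{\rm det}$ be the optimal numbers of calls for randomized and deterministic algorithms on selections of $k$ functions with bounded gradients and Hessians. For fixed $k\ge4$, a fixed initial gap, a fixed small $\varepsilon$, and $\delta\le1/80$, we prove that

$$N_{\rm ran}=\Theta\Big(\log\log\frac n\delta\Big),\qquad N_{\rm det}=\Theta\Big(n+\log\log\frac1\delta\Big)\tag{2}$$

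as $n/\delta\to\infty$. For $k\le3$, both numbers are bounded independently of $n$. So no subroutine can extend the dimension-free guarantee to all piecewise $C^2$ functions, but with randomization the loss is only doubly logarithmic.

The upper bounds need no growth or nondegeneracy condition. The four-piece example satisfies the linear independence condition [1, Assumption 1] at every point. All bounds count oracle calls, not arithmetic operations.

The main observation is that cutting planes of $f$, although they are not minorants of $f$, are approximate minorants of the maximum of its structure functions. A bundle subroutine therefore quickly reaches a value as good as a local minimum of this upper envelope. Any further descent leads to a ball on which one structure function is inactive.

Section 2 has two subsections. The first fixes the model and collects properties of cutting planes, and the second turns the above observation into a localization procedure. Section 3 gives Algorithm 11, its complexity, and the result for three pieces. Section 4 constructs the example and proves the lower bounds.

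## 2. The Localization Results

### 2.1. The Problem Class and Its Cutting Planes

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/4$, and $\Delta\ge1$. The Clarke subdifferential is denoted by $\bar\partial f$.

**Definition 1.** The class $\mathcal P(n,k,\Delta)$ consists of the continuous functions $f:R^n\to R$ with $f(0)-\inf f\le\Delta$ for which there are $C^2$ functions $f_1,\dots,f_k$ satisfying

$$f(x)\in\{f_1(x),\dots,f_k(x)\},\qquad\|\nabla f_i(x)\|\le1,\qquad\|\nabla^2f_i(x)\|\le1\tag{3}$$

for all $x$ and $i$. We write $I(x)=\{i\mid f_i(x)=f(x)\}$.

General bounds $G$ and $L$ on the gradients and Hessians reduce to (3) by passing to $(L/G^2)f(Gx/L)$. In particular, our upper bounds apply to the penalty function of (1) when it is bounded below and the data have bounded first and second derivatives. The number of pieces is then multiplied by $|J|+1$.

**Definition 2.** A point $x$ is *$(\delta,\varepsilon)$-near stationary* if $\operatorname{dist}(0,\bar\partial f(y))\le\varepsilon$ for some $y$ with $\|y-x\|\le\delta$.

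An oracle call at $x$ returns $f(x)$ and an arbitrary element of $\bar\partial f(x)$. An algorithm knows $n,k,\Delta,\varepsilon,\delta$, and learns about $f$ only through the oracle. The number $N_{\rm det}$ is the least number of calls with which a deterministic algorithm can output a $(\delta,\varepsilon)$-near stationary point for every $f\in\mathcal P(n,k,\Delta)$ and every oracle. The number $N_{\rm ran}$ is defined likewise for randomized algorithms that succeed with probability at least $2/3$.

**Lemma 3** (see [13, Chapter 4]). *Let $f$ be a continuous selection of $C^1$ functions $f_1,\dots,f_k$ on an open set, and put $C_i=\operatorname{cl}\operatorname{int}\{f=f_i\}$.*

*(i) The sets $C_i$ cover the domain, and*

$$\bar\partial f(x)=\operatorname{conv}\{\nabla f_i(x)\mid x\in C_i\}\subseteq\operatorname{conv}\{\nabla f_i(x)\mid i\in I(x)\}.$$

*(ii) If all $f_i$ are $\Lambda$-Lipschitz on a segment, then so is $f$.*

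In Sections 2 and 3, $f\in\mathcal P(n,k,\Delta)$, so $f$ is 1-Lipschitz. If the oracle returns $g$ at $y$, the corresponding cutting plane is $\ell_y(w)=f(y)+\langle g,w-y\rangle$.

**Lemma 4.** *For all $y$ and $w$,*

$$\ell_y(w)\le\max_{i\in I(y)}f_i(w)+\tfrac12\|w-y\|^2.\tag{4}$$

*If $I(w)=I(y)$, then*

$$|f(w)-\ell_y(w)|\le\tfrac12\|w-y\|^2.\tag{5}$$

*Proof.* By Lemma 3, $\ell_y$ is the linearization at $y$ of a convex combination of the $f_i$, $i\in I(y)$. This combination has Hessian of norm at most 1. Its value at $w$ is at most $\max_{i\in I(y)}f_i(w)$, and it equals $f(w)$ when $I(w)=I(y)$. □

There are fewer than $2^k$ possible active sets, so (5) applies to some pair among any $2^k$ points. This pigeonhole device is used in [4] for weakly convex functions. It gives a discrete mean value theorem. Put $q=\lceil2^{k+5}/\varepsilon\rceil$. To *scan* the segment $[p,p+v]$ means to call the oracle at $p_j=p+(j/q)v$, $j=0,\dots,q$, obtaining subgradients $g_j$.

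**Lemma 5.** *Suppose $|\langle\nabla f_i,v\rangle|\le\Lambda$ on $[p,p+v]$ for all $i$. Then $f(p+v)-f(p)$ differs from some convex combination of the numbers $\langle g_j,v\rangle$ by at most $\|v\|^2/2+\varepsilon\Lambda/16$.*

*Proof.* Start at $j=0$. Jump to the largest $j'\ge j$ with $I(p_{j'})=I(p_j)$. If $j'<q$, step to $j'+1$ and repeat. Each active set starts at most one jump, so there are at most $2^k$ steps.

By (5), a jump of relative length $t=(j'-j)/q$ changes $f$ by $t\langle g_j,v\rangle$, up to an error $t^2\|v\|^2/2$. By Lemma 3, a step changes $f$ by $\langle g_{j'},v\rangle/q$, up to an error $2\Lambda/q$. The relative lengths sum to 1, and $2^{k+1}/q\le\varepsilon/16$. □

### 2.2. The Upper Envelope and the Removal of Pieces

Let $E$ be an affine subspace of dimension at most $k$, and let $B_E(z,r)$ denote a closed ball in $E$. The rate of descent at scale $r$ is

$$\omega(z,r)=\frac1r\Big(f(z)-\min_{B_E(z,r)}f\Big).\tag{6}$$

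For $0<h\le1$, the ball $B_E(z,r)$ has an $hr$-net that contains $z$ and has at most $(3/h)^k$ points. All nets below are of this kind. The norm penalties in the next three lemmas play the same role as in Ekeland's principle [14].

**Lemma 6.** *Suppose $\omega(z,r)\le\gamma$, where $0<\gamma\le1$, and let $0<\theta\le1/2$. With at most $(9/(\gamma\theta))^k$ calls one can find $z'\in B_E(z,r/2)$ with $f(z')\le f(z)$ and $\omega(z',\theta r)\le3\gamma$.*

*Proof.* Let $z'$ minimize the 3-Lipschitz function $f+2\gamma\|\cdot-z\|$ over a $(\gamma\theta r/3)$-net of $B_E(z,r)$. Then

$$f(z')+2\gamma\|z'-z\|\le f(z)\le f(z')+\gamma r,$$

so $\|z'-z\|\le r/2$. For $w\in B_E(z',\theta r)\subseteq B_E(z,r)$ we obtain

$$f(z')\le f(w)+2\gamma\|w-z'\|+\gamma\theta r\le f(w)+3\gamma\theta r.\qquad□$$

For a ball $B$ in $E$, define

$$A(B)=\bigcup_{w\in B}I(w),\qquad M_B=\max_{i\in A(B)}f_i.\tag{7}$$

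Thus $M_B\ge f$ on $B$. The algorithm cannot evaluate $M_B$, which appears only in the analysis.

**Lemma 7** (bundle subroutine). *Let $y\in B$, $\mu,R>0$, and $X=B\cap B_E(y,R)$. With $2^k$ calls one can find $y^+\in X$ such that*

$$f(y^+)+\mu\|y^+-y\|\le\min\Big\{f(y),\ \min_{w\in X}\big(M_B(w)+\mu\|w-y\|\big)+4R^2\Big\}.\tag{8}$$

*Proof.* Put $p_1=y$, and let $p_{j+1}$ minimize $\max_{i\le j}\ell_{p_i}+\mu\|\cdot-y\|$ over $X$. There are $a<b\le2^k$ with $I(p_a)=I(p_b)$. The diameter of $X$ is at most $2R$. Hence, for $w\in X$, inequality (5), the choice of $p_b$, and (4) give

$$\begin{aligned}f(p_b)+\mu\|p_b-y\|&\le\max_{i<b}\ell_{p_i}(p_b)+\mu\|p_b-y\|+2R^2\\&\le M_B(w)+\mu\|w-y\|+4R^2.\end{aligned}$$

Let $y^+$ minimize $f+\mu\|\cdot-y\|$ among $p_1,\dots,p_{2^k}$. □

Fix a target radius $0<r_*\le1/4$, and put $t_*=\lceil\log_2\log_2(1/r_*)\rceil$.

**Lemma 8.** *Let $B=B_E(z,r)$, where $\omega(z,r)\le\gamma\le1$ and $r\le\gamma/128$. With $2^kt_*$ calls one can find $y\in B_E(z,r/2)$ such that $f(y)\le f(z)$ and*

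$$f(y)\le M_B(w)+3\gamma\|w-y\|+\gamma r_*\qquad\text{for all }w\in B.\tag{9}$$

*Proof.* Set

$$\mu_j=(3-2^{-j})\gamma,\qquad\eta_j=\gamma^2\,4^{-j-3}\,2^{-2^j},\qquad R_j=2^{j+1}\eta_j/\gamma.$$

Then $(\mu_{j+1}-\mu_j)R_j=\eta_j$ and $4R_j^2=\eta_{j+1}$. Let $y_0=z$, and obtain $y_{j+1}$ from $y_j$ by Lemma 7 with $\mu=\mu_{j+1}$ and $R=R_j$. We claim that

$$f(y_j)\le M_B(w)+\mu_j\|w-y_j\|+\eta_j\qquad\text{for all }w\in B.\tag{10}$$

For $j=0$ this holds because $M_B\ge f(z)-\gamma r$ on $B$ and $\gamma r\le\eta_0$. Assume (10) for some $j$. For every $w\in B$ we then have

$$f(y_{j+1})+\mu_{j+1}\|y_{j+1}-y_j\|\le M_B(w)+\mu_{j+1}\|w-y_j\|+\eta_{j+1}.$$

Indeed, if $\|w-y_j\|\le R_j$, this is (8). Otherwise the right side is at least $f(y_j)$ by (10), and the left side is at most $f(y_j)$ by (8). The triangle inequality now gives (10) for $j+1$.

Take $y=y_{t_*}$. Since $\eta_{t_*}\le\gamma r_*$, we get (9). Summing the descent inequalities in (8) and using $\mu_j\ge2\gamma$ gives

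$$2\gamma\|y-z\|\le f(z)-f(y)\le\gamma r.\qquad□$$

**Theorem 9.** *Suppose $\omega(z,r)\le\gamma\le30^{-k}$ and $r\le\gamma/128$. With at most $4k(2/\gamma^2)^kt_*$ calls, a deterministic procedure finds $\bar z\in B_E(z,r)$ and $0<\bar r\le r_*$ with $\omega(\bar z,\bar r)\le30^k\gamma$.*

*Proof.* The procedure works in rounds. A round starts from a triple $(z,r,\gamma)$ with $\omega(z,r)\le\gamma\le1/30$ and $r\le\gamma/128$. If $r\le r_*$, return $(z,r)$. Otherwise put $B=B_E(z,r)$ and compute $y$ by Lemma 8. Since $B_E(y,r/2)\subseteq B$ and $f(y)\le f(z)$, we have $\omega(y,r/2)\le2\gamma$.

Let $\sigma_j=2^{-j}r$, and let $j_*\ge1$ be the least index with $\sigma_{j_*}\le r_*$. Then $\sigma_{j_*}>r_*/2$ and $j_*\le\log_2(1/r_*)$. To test an index $j\in\{1,\dots,j_*\}$, evaluate $f$ on a $\gamma\sigma_j$-net of $B_E(y,\sigma_j)$. Call $j$ *steep* if some net point $p$ satisfies

$$f(p)\le f(y)-8\gamma\sigma_j,\tag{11}$$

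and *flat* otherwise. If $j$ is flat, then $\omega(y,\sigma_j)\le9\gamma$. The index 1 is flat. If $j_*$ is flat, return $(y,\sigma_{j_*})$.

Otherwise, bisection between a flat and a steep index finds a steep $j$ with $j-1$ flat, using at most $t_*$ further tests. Put $\sigma=\sigma_j$ and take $p$ as in (11). Since $B_E(p,\sigma)\subseteq B_E(y,2\sigma)\subseteq B$, we have

$$\omega(p,\sigma)\le18\gamma-8\gamma=10\gamma.$$

Lemma 6, applied with rate $10\gamma$ and $\theta=\gamma/2$, gives a point $z'$ with

$$\|z'-y\|\le\tfrac32\sigma,\qquad f(z')\le f(p),\qquad\omega(z',r')\le30\gamma,\qquad r'=\gamma\sigma/2.$$

By (9), (11), and $r_*<2\sigma$,

$$M_B(z')-f(z')\ge\big(8-\tfrac92-2\big)\gamma\sigma=3r'.\tag{12}$$

Let $i\in A(B)$ attain $M_B(z')$. The function $f_i-f$ is 2-Lipschitz, so by (12) it is positive on $B'=B_E(z',r')\subseteq B$. Hence $A(B')$ is a proper subset of $A(B)$. Start the next round from $(z',r',30\gamma)$.

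Since $A(B)$ is never empty, there are at most $k-1$ restarts. The requirements on the triple are therefore preserved, and the returned pair has the stated rate. A round costs at most

$$2^kt_*+(t_*+1)(3/\gamma)^k+(2/\gamma^2)^k\le4(2/\gamma^2)^kt_*$$

calls, and $\gamma$ only increases. □

## 3. Algorithm and Complexity Analysis

The algorithm keeps a decomposition $R^n=S\oplus S^\perp$, where $S$ is spanned by at most $k$ observed subgradients. Along $S$ it uses Theorem 9. At the resulting scale, which is below $1/n$, curvature is negligible even along a Gaussian vector of length about $\sqrt n$. Such a vector can then expose a subgradient far from $S$.

Let $P_S$ be the orthogonal projection onto $S$. Let $\mathbb G$ be the standard Gaussian measure on $R^n$ conditioned on $\|\xi\|\le3\sqrt n$, and put

$$\beta=\frac12\Big(\frac{\varepsilon}{20\sqrt{2k+1}}\Big)^{2k+1}.$$

**Lemma 10.** *Let $\dim S\le k$, $E=z+S$, $0<\sigma\le\varepsilon/(90n)$, and $\omega(z,\sigma)\le\varepsilon/8$. Suppose that*

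$$f(z+\sigma u)\le f(z)-\varepsilon\sigma\quad\text{for some }u\in R^n,\ \|u\|\le1.\tag{13}$$

*Then there is an intersection $Q$ of at most $4k+2$ halfspaces, with $\mathbb G(Q)\ge\beta$, that has the following property. For every $\xi\in Q$ with $\|\xi\|\le3\sqrt n$, a scan of $[z+\sigma P_S\xi,\ z+\sigma\xi]$ returns a subgradient $g$ with $\operatorname{dist}(g,S)>\varepsilon/8$.*

*Proof.* Let $W$ be spanned by $S$, $u$, and the vectors $\nabla f_i(z)$. Let $w_1,\dots,w_m$ be an orthonormal basis of $W$, so $m\le2k+1$. Put

$$Q=\{\xi\mid|\langle\xi-u,w_j\rangle|\le\varepsilon/(8\sqrt m),\ j=1,\dots,m\}.$$

The standard normal density exceeds $1/5$ on $[-9/8,9/8]$. So a standard Gaussian $\xi$ lies in $Q$ with probability at least $(\varepsilon/(20\sqrt m))^m$. Independently, $\|\xi-P_W\xi\|^2\le2n$ with probability at least $1/2$. Together these events imply $\|\xi\|\le3\sqrt n$, so $\mathbb G(Q)\ge\beta$.

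Now fix $\xi\in Q$ with $\|\xi\|\le3\sqrt n$. Then $\|P_W\xi-u\|\le\varepsilon/8$. Write

$$\xi-P_S\xi=\zeta+v,\qquad\zeta=P_W\xi-P_S\xi,\qquad v=\xi-P_W\xi.$$

Here $\zeta\perp S$, $\|\zeta\|\le9/8$, and $v$ is orthogonal to every $\nabla f_i(z)$. For $\|p-z\|\le3\sqrt n\,\sigma$, the Hessian bound gives

$$|\langle\nabla f_i(p),v\rangle|\le9n\sigma\le\varepsilon/10.\tag{14}$$

By (13), (14), and Lemma 3(ii),

$$f(z+\sigma\xi)\le f(z+\sigma P_W\xi)+\tfrac1{10}\varepsilon\sigma\le f(z)-\big(\tfrac78-\tfrac1{10}\big)\varepsilon\sigma.$$

On the other hand, $\|P_S\xi\|\le1+\varepsilon/8$, so $f(z+\sigma P_S\xi)\ge f(z)-\varepsilon\sigma/4$.

Lemma 5 applies to the scanned segment with $\Lambda=2\sigma$, and half the squared length of the segment is at most $\varepsilon\sigma/20$. Hence some returned $g$ satisfies

$$\langle g,\zeta+v\rangle\le\big(-\tfrac58+\tfrac1{10}+\tfrac1{20}+\tfrac18\big)\varepsilon=-\tfrac7{20}\varepsilon.$$

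By (14), $\langle g,\zeta\rangle\le-\varepsilon/4$. Therefore $\operatorname{dist}(g,S)\ge2\varepsilon/9>\varepsilon/8$. □

**Algorithm 11.**

*Step 0 (initialization).* Set $x=0$, $S=\{0\}$, and

$$\gamma=\frac{\varepsilon}{8\cdot30^k},\qquad r=\Big(\frac\varepsilon{240}\Big)^{k+1},\qquad r_*=\min\Big\{\delta,\frac r{3n}\Big\}.\tag{15}$$

*Step 1 (descent).* Put $E=x+S$ and evaluate $f$ on a $(\gamma r/2)$-net of $B_E(x,r)$. If some net point has value at most $f(x)-\gamma r/2$, replace $x$ by it, reset $S=\{0\}$, and repeat Step 1.

*Step 2 (localization).* Use Theorem 9 to find $z\in B_E(x,r)$ and $\sigma\le r_*$ with $\omega(z,\sigma)\le\varepsilon/8$.

*Step 3 (enlargement).* Take a finite set $\Xi$ of vectors of norm at most $3\sqrt n$, and scan $[z+\sigma P_S\xi,\ z+\sigma\xi]$ for each $\xi\in\Xi$. If a returned subgradient $g$ has $\operatorname{dist}(g,S)>\varepsilon/8$, replace $S$ by $S+\operatorname{span}\{g\}$ and go to Step 1.

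*Step 4.* Output $z$.

**Theorem 12.** *There is a constant $C=(2^k/\varepsilon)^{O(k)}\Delta\log(2\Delta)$, independent of $n$ and $\delta$, such that*

$$N_{\rm ran}\le C\log_2\log_2\frac n\delta,\qquad N_{\rm det}\le C\Big(n+\log_2\log_2\frac1\delta\Big).\tag{16}$$

*Both bounds are attained by Algorithm 11 with suitable sets $\Xi$.*

*Proof.* On entering Step 2 we have $\omega(x,r)\le\gamma$. The values (15) satisfy $r\le\gamma/128$ and $r_*\le\varepsilon/(90n)$. Thus Theorem 9 and Lemma 10 are applicable as long as $\dim S\le k$.

Suppose that $k+1$ vectors $g_1,\dots,g_{k+1}$ were added to $S$ at the same center $x$. By the test in Step 3,

$$\|g_1\wedge\dots\wedge g_{k+1}\|>(\varepsilon/8)^{k+1}.$$

Each $g_j$ was obtained within distance $r+3\sqrt n\,r_*\le2r$ of $x$. So it is within $2r$ of a convex combination $g_j'$ of $\nabla f_1(x),\dots,\nabla f_k(x)$. The vectors $g_j'$ are linearly dependent, and all the $g_j$ and $g_j'$ have norm at most 1. Replacing the factors one at a time bounds the wedge product by $2(k+1)r<(\varepsilon/8)^{k+1}$, a contradiction.

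Hence $\dim S\le k$ always. Each change of center lowers $f$ by at least $\gamma r/2$, so every step is executed at most

$$H=(k+1)\lceil1+2\Delta/(\gamma r)\rceil$$

times. The total number of calls is at most

$$H\big[(6/\gamma)^k+4k(2/\gamma^2)^kt_*+(q+1)|\Xi|\big].\tag{17}$$

Suppose (13) fails at the output. Then $f+\varepsilon\|\cdot-z\|$ exceeds $f(z)$ on the sphere of radius $\sigma$ about $z$ in $R^n$, so it has a local minimizer $y$ inside that sphere. Thus $\operatorname{dist}(0,\bar\partial f(y))\le\varepsilon$ and $\|y-z\|\le\delta$. By Lemma 10, the algorithm can therefore fail only if, in some execution of Step 3, (13) holds and $\Xi$ misses $Q$.

For the randomized bound, draw $\lceil\beta^{-1}\ln(3H)\rceil$ fresh independent samples from $\mathbb G$ at each execution of Step 3. The conditional probability of missing $Q$ is at most $1/(3H)$, so the failure probability is at most $1/3$.

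For the deterministic bound we use two facts from [15].

- Intersections of $s$ halfspaces in $R^n$ form a class of Vapnik–Chervonenkis dimension $d=O(ns\log(3s))$.
- For any probability measure, $O(d\beta^{-1}\log(2/\beta))$ independent samples meet, with positive probability, every member of this class of measure at least $\beta$.

Take $s=4k+2$ and the measure $\mathbb G$. We obtain one set $\Xi$, independent of $f$ and of size $(2^k/\varepsilon)^{O(k)}n$, that meets every possible $Q$.

Finally, $t_*\le\log_2\log_2(n/\delta)+\log_2\log_2(3/r)+1$. Substitution in (17) gives (16). □

With at most three pieces, the dependence on $n$ can be avoided.

**Theorem 13.** *If $k\le3$, then $N_{\rm ran}\le N_{\rm det}=O\big(\Delta\varepsilon^{-5}/\min\{\varepsilon,\delta\}\big)$, with an absolute implied constant.*

*Proof.* Put $\sigma=\varepsilon\min\{\varepsilon,\delta\}/1200$, and let $B(x)$ be the closed ball of radius $\sigma$ about $x$. We first find $x$ and $g$ with

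$$g\in\operatorname{conv}\bigcup_{y\in B(x)}\bar\partial f(y),\qquad\|g\|\le\varepsilon/2.\tag{18}$$

We use the descent scheme of [6, 7], with a scan in place of random sampling. Start with $x=0$ and a subgradient $g$ at $x$. While $\|g\|>\varepsilon/2$, scan $[x,x+v]$, where $v=-\sigma g/\|g\|$. If $f(x+v)\le f(x)-\varepsilon\sigma/8$, restart from $x+v$.

Otherwise Lemma 5 gives a $g_j$ with $\langle g_j,v\rangle\ge-\varepsilon\sigma/4$, and hence $\langle g_j,g\rangle\le\|g\|^2/2$. Replace $g$ by $g+t(g_j-g)$, where $t=\|g\|^2/8$. This lowers $\|g\|^2$ by at least $\|g\|^4/16$, so it raises $\|g\|^{-2}$ by at least $1/16$. There are $O(\varepsilon^{-2})$ scans per center and $O(\Delta/(\varepsilon\sigma))$ centers. Thus (18) is reached within the stated number of calls.

It remains to show that (18) makes $x$ near stationary. Let $A=\{i\mid C_i\cap B(x)\ne\emptyset\}$ and $a_i=\nabla f_i(x)$. Some convex combination $\bar g$ of the $a_i$, $i\in A$, has norm at most $\varepsilon/2+\sigma$. The closed sets $C_i\cap B(x)$, $i\in A$, cover the connected set $B(x)$, so their intersection graph is connected.

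If $|A|\le2$, these sets have a common point. By Lemma 3, that point has a subgradient of norm at most $\varepsilon/2+2\sigma\le\varepsilon$.

Let $|A|=3$, and number the pieces so that $C_1$ meets both $C_2$ and $C_3$ in $B(x)$. Put $h=(f_2-f_1,f_3-f_1)$ and let $D$ be its Jacobian at $x$. Then $\bar g=a_1+D^T\alpha$, where $\alpha$ lies in the triangle with vertices $(0,0),(1,0),(0,1)$.

Suppose first that $\|D^T\lambda\|\le\varepsilon/4$ for some unit vector $\lambda$. The line through $\alpha$ with direction $\lambda$ meets one of the two sides containing $(0,0)$, at distance at most $\sqrt2$ from $\alpha$. So $[a_1,a_2]$ or $[a_1,a_3]$ contains a vector within $\sqrt2\varepsilon/4$ of $\bar g$. At the corresponding point of $C_1\cap C_2$ or $C_1\cap C_3$ in $B(x)$, there is a subgradient of norm at most $\varepsilon/2+\sqrt2\varepsilon/4+2\sigma\le\varepsilon$.

Otherwise $D$ has a right inverse $D^+$ of norm at most $4/\varepsilon$. Define

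$$\Phi(y)=y-x+D^+\big(h(y)-h(x)-D(y-x)\big).$$

For $\|y-x\|\le\varepsilon/24$, the Jacobian of $\Phi$ is within $1/2$ of the identity. So $\Phi$ maps an open set containing $B(x)$ homeomorphically onto the open ball of radius $\varepsilon/48$ about 0, and $\|y-x\|\le2\|\Phi(y)\|$ on this set. Moreover, $h=h(x)+D\Phi$.

Each $f_i$ equals $f$ somewhere in $B(x)$, so $|f_i(x)-f(x)|\le2\sigma$ and $\|h(x)\|\le6\sigma$. The vector $-D^+h(x)$ has norm at most $24\sigma/\varepsilon<\varepsilon/48$. Its preimage $y^*$ satisfies

$$h(y^*)=0,\qquad\|y^*-x\|\le\min\{\varepsilon,\delta\}/25.$$

In the coordinates $\Phi$, the sets $\{f_i=f_j\}$ are three hyperplanes through $\Phi(y^*)$. They cut the ball into six convex open sectors, each having $\Phi(y^*)$ in its closure. By continuity, $f$ equals a single $f_i$ on each sector. Every $i\in A$ occurs on some sector, because $\operatorname{int}\{f=f_i\}$ meets the coordinate neighborhood. Hence $y^*\in C_1\cap C_2\cap C_3$, and $y^*$ has a subgradient of norm at most $\varepsilon/2+\sigma+\varepsilon/25\le\varepsilon$. □

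## 4. A Four-Piece Example and the Lower Bounds

We follow [5] in hiding a direction behind a one-dimensional search, and [16] in controlling distant queries by a bounded change of variables and a radial term. The new requirement is to do this with four pieces of bounded curvature, without creating a stationary point where they meet.

In this section the oracle may be any oracle whose answer depends only on the germ of $f$ at the query point. An example is the value together with the subgradient of least norm.

We begin with the one-dimensional search; doubly logarithmic bounds of this kind are familiar in smooth optimization [17]. Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$, $\chi=1$ on $[-1/2,1/2]$, and $|\chi'|\le3$. Let $h_j=16^{-3^j}$, and let $\theta_0,\theta_1,\dots$ be independent, with $\theta_j$ uniform on $[-h_j^2,h_j^2]$. Put

$$c_t=\sum_{j<t}\theta_j,\qquad K_t=[c_t-h_t,c_t+h_t],\qquad a_t(s)=s-\sum_{j<t}\theta_j\chi\Big(\frac{s-c_j}{h_j}\Big).\tag{19}$$

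Fix $T\ge1$ and write $a=a_T$.

**Lemma 14.** *One has $a(c_T)=0$, $|a'-1|\le3/16$, and $|a''|\le\max|\chi''|$. Suppose a deterministic rule chooses $s_1,\dots,s_T$, each point depending only on the germs of $a$ at the earlier ones. Then, with probability at least $14/15$,*

$$|s_t-c_T|>h_T\quad\text{and}\quad|a(s_t)|\ge h_T/2\qquad(t=1,\dots,T).\tag{20}$$

*Proof.* The interval $K_{j+1}$ lies in the interior of the middle half of $K_j$. So at any point at most one term of the sum in (19) is not locally constant, and all the cutoffs equal 1 at $c_T$. This proves the first assertions. Also, $a=a_t$ outside $K_t$ for $t\le T$.

Let $\tilde s_t$ be the $t$th point chosen when the rule is run on $a_{t-1}$. The pair $(\tilde s_t,c_{t-1})$ is independent of $\theta_{t-1}$. Hence

$$\Pr(\tilde s_t\in K_t)\le h_t/h_{t-1}^2=h_{t-1}.$$

If $s_j\notin K_j$ for all $j<t$, then $a$ and $a_{t-1}$ have the same germs at these points, and so $s_t=\tilde s_t$. Thus $s_t\notin K_t$ for all $t\le T$, except with probability at most $\sum_jh_j<1/15$. Since $K_T\subseteq K_t$, this implies (20). □

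Write $x=(s,w)\in R\times R^{n-1}$, with $n\ge2$. For a unit vector $u\in R^{n-1}$, put

$$\nu(w)=\sqrt{1+\|w\|^2},\qquad b(w)=\frac{\langle u,w\rangle}{\nu(w)},\qquad\tau=\frac{h_T}8.$$

With $a=a(s)$, $b=b(w)$, and $\nu=\nu(w)$, the example is

$$f(s,w)=c\Big(\nu+\max\big\{-a,\ \min\{2a+b,\ \max\{a,\ b+\tau\}\}\big\}\Big).\tag{21}$$

It has four $C^\infty$ structure functions. The first two derivatives of $a$, $b$, and $\nu$ are bounded by absolute constants, and $f(0)-\inf f\le2c$. We fix a small absolute constant $c>0$ for which $f\in\mathcal P(n,4,1)$.

**Lemma 15.** *The function (21) has the following properties.*

*(i) If $|a|\ge|b|+\tau$, then $f=c(\nu+|a|)$.*

*(ii) No point with $|b|\le1/80$ is $(1/80,c/6)$-near stationary.*

*(iii) At every point, the gradients of the active structure functions are affinely independent.*

*Proof.* (i) If $a\ge|b|+\tau$, the inner maximum and the minimum both equal $a$. If $a\le-|b|-\tau$, the minimum is at most $2a+b<-a$.

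(ii) Where $a<\tau/2$ we have $2a+b<b+\tau$, so locally $f=c(\nu+\max\{-a,2a+b\})$. Where $a>0$, the pieces $a$ and $-a$ cannot both be active. By Lemma 3, every Clarke subgradient is therefore a convex combination of structure gradients involving at most one of these two pieces. Let $\lambda\in[0,1]$ be the total weight of the two pieces containing $b$. The subgradient has the form

$$c\big(\mu a'(s),\ \lambda\nabla b+\nabla\nu\big),\qquad|\mu|\ge1-3\lambda.$$

If $\lambda\le1/4$, its first component exceeds $c/6$ in absolute value. If $\lambda\ge1/4$ and $|b|\le1/40$, we use

$$\lambda\nabla b+\nabla\nu=\frac{\lambda u+w}{\nu}-\frac{\lambda bw}{\nu^2},\qquad\frac{\|\lambda u+w\|^2}{\nu^2}\ge\lambda^2-2\lambda|b|\ge\frac1{20}.$$

The second component then has norm at least $c(20^{-1/2}-1/40)>c/6$. So all subgradients have norm greater than $c/6$ wherever $|b|\le1/40$. Finally, $\nabla b=\nu^{-1}(I-ww^T/\nu^2)u$ has norm at most 1, so $b$ is 1-Lipschitz.

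(iii) The four pieces never all agree, because $\tau>0$. Any three of the coefficient vectors $(-1,0),(1,0),(2,1),(0,1)$ are affinely independent. The gradients of $a$ and $b$ in $R^n$ are nonzero and orthogonal, which proves the claim. □

**Theorem 16.** *Let $k\ge4$, $\varepsilon\le c/6$, and $\delta\le1/80$. Then*

$$N_{\rm ran}\ge\log_3\log_2\frac n\delta-5,\qquad N_{\rm det}\ge\max\{n-2,\ N_{\rm ran}\}.\tag{22}$$

*Consequently, (2) holds for fixed $k$, $\varepsilon$, and $\Delta$.*

*Proof.* Consider an algorithm making $T-1$ calls, and regard its output as a $T$th point. Fix its random seed, if it has one. Run it on $f^\circ=c(\nu+|a|)$, and let $(s_t,w_t)$, $t=1,\dots,T$, be the resulting points. They do not depend on $u$. The germs of $f^\circ$ are determined by those of $a$, so by Lemma 14 all $|a(s_t)|\ge4\tau$ with probability at least $14/15$.

Suppose that this event occurs and that also

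$$|b(w_t)|\le\tau\qquad(t=1,\dots,T).\tag{23}$$

By Lemma 15(i), $f$ and $f^\circ$ agree near all these points, so the algorithm behaves identically on both functions. Since $\tau<1/80$, Lemma 15(ii) shows that it fails on $f$.

For a deterministic algorithm and $n\ge3$, take $T=n-2$. Choose a realization of $a$ satisfying (20), and then choose $u$ orthogonal to $w_1,\dots,w_T$. Then (23) holds, so $N_{\rm det}\ge n-2$. The inequality $N_{\rm det}\ge N_{\rm ran}$ is immediate.

For a randomized algorithm, take $u$ uniform on the unit sphere, independently of everything else. Then $\mathbb E\,b(w_t)^2\le1/(n-1)$. So (23) fails with probability at most

$$\frac{T}{(n-1)\tau^2}=\frac{64\,T\,2^{8\cdot3^T}}{n-1},$$

which is at most $1/2$ when $\log_2n\ge16\cdot3^T$. The algorithm then fails with probability at least $14/15-1/2>1/3$, averaged over the instance and the seed. Hence it fails with probability greater than $1/3$ on some fixed instance, and $N_{\rm ran}\ge T$.

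The same conclusion holds when $\log_2(1/\delta)\ge16\cdot3^T$. For this, use the two-piece function $c|a(s)|$. Its subgradients have norm greater than $c/6$ unless $s=c_T$. By (20), with probability at least $14/15$ the output satisfies $|s_T-c_T|>h_T\ge\delta$.

One of these two cases applies whenever $32\cdot3^T\le\log_2(n/\delta)$. Taking the largest such $T\ge1$ proves the first bound in (22), and if there is no such $T$ that bound is negative. Theorem 12 supplies the matching upper bounds. □

We close by showing that the rapid growth of the constant in Theorem 12 cannot be avoided altogether. The construction is that of [5], with the maximum norm in place of the Euclidean norm and with Lemma 14 as its one-dimensional ingredient.

**Proposition 17.** *There is an absolute constant $c'>0$ such that, for $n\ge2$, $k=4n+1$, $\varepsilon=c'/(3\sqrt n)$, $\delta=c'/2$, and $\Delta=1$,*

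$$N_{\rm ran}\ge\big\lfloor\tfrac14e^{(n-1)/128}\big\rfloor.$$

*In particular, the constant $C$ in (16) cannot be polynomial in $k$ and $1/\varepsilon$.*

*Proof.* Let $T$ be the stated bound, and assume $T\ge1$. Let $u$ be uniform in $\{-1,1\}^{n-1}$, keep $\tau=h_T/8$, and define

$$V=\max\{|a(s)|,\|w\|_\infty\},\qquad b=\frac{\langle u,w\rangle}{n-1},\qquad f=c'\max\big\{-1,\ \min\{V,\ 2V+4b-\tau\}\big\}.$$

For small $c'$ we have $f\in\mathcal P(n,4n+1,1)$. Where $f>-c'$, every subgradient has the form $c'g$, with

$$g=(1+\lambda)v+4\lambda\nabla b,\qquad v\in\bar\partial V,\quad\lambda\in[0,1].$$

If $V+4b\ge\tau$, then $V>0$. The vector $d=(a/a',w)$ satisfies $\|d\|\le2\sqrt n\,V$ and

$$\langle g,d\rangle=V+\lambda(V+4b)\ge V.$$

If $V+4b<\tau$, we may take $\lambda=1$, and then $\langle g,(0,u)\rangle\ge2$. In both cases $\|g\|\ge1/(2\sqrt n)$. Since $f$ is 1-Lipschitz, no point with $f\ge0$ is near stationary.

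Run an algorithm with $T-1$ calls on $c'V$, again counting its output as a $T$th point. By Lemma 14 and Hoeffding's inequality, all $T$ points satisfy $V\ge4\tau$ and $|b|\le V/8$ with probability at least

$$\tfrac{14}{15}-2Te^{-(n-1)/128}>\tfrac13.$$

Near such points $f=c'V\ge0$. So the algorithm behaves identically on $f$, and its output is not near stationary. Averaging as before completes the proof. □

## References

[1] Y. Lu, W. Wang, L.-P. Pang, and D. Li, "A decomposition method with redistributed subroutine for constrained nonconvex optimization," *Abstract and Applied Analysis*, vol. 2013, 2013.

[2] W. Hare and C. Sagastizábal, "A redistributed proximal bundle method for nonconvex optimization," *SIAM Journal on Optimization*, vol. 20, no. 5, pp. 2442–2473, 2010.

[3] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, no. 1, pp. 207–239, 2019.

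[4] Z. Zhang and S. Sra, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions," arXiv:2507.19465.

[5] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *Journal of Machine Learning Research*, vol. 23, 2022; arXiv:2104.06763.

[6] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, pp. 14–22, 1977.

[7] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, and S. Sra, "Complexity of finding stationary points of nonsmooth nonconvex functions," in *Proceedings of ICML*, 2020; arXiv:2002.04130.

[8] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780.

[9] L. Tian and A. M.-C. So, "No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians," *Mathematical Programming*, vol. 208, 2024.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Proceedings of COLT*, 2023.

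[11] L. Tian, K. Zhou, and A. M.-C. So, "On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions," in *Proceedings of ICML*, 2022; arXiv:2112.09002.

[12] J. Larson, M. Menickelly, and B. Zhou, "Manifold sampling for optimizing nonsmooth nonconvex compositions," *SIAM Journal on Optimization*, vol. 31, no. 4, 2021.

[13] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, NY, USA, 2012.

[14] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, no. 4, pp. 929–965, 1989.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

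[17] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.
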